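# Determining Feasibility of Randomly Perturbed Weakly Convex Constraints with a Logarithmic Penalty Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnabel's algorithm decides whether $m$ nonlinear inequalities are feasible by globally minimizing a sum of weighting functions with a penalty parameter $p$. With exponential weights, a system that is feasible or infeasible by a margin $\delta$ is settled once $p\ge(\ln m)/\delta$. We add multipliers and keep his weighting function, stopping tests and worst-case guarantees.

For Lipschitz, weakly convex constraints on a compact convex domain, perturbed by random constants and one common random linear term, we prove that $p\ge K\ln(20m/\delta^2)$ suffices with high probability. The guarantee holds simultaneously for all common shifts of the constraints, so the margin may be chosen after the perturbation. For such $p$, only $O(m\ln(2/\delta))$ global minimizations are needed.

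The constant $K$ is polynomial apart from a factor exponential in the number of nonconvex variables. In this model the logarithm and an exponential factor are both necessary. The constant becomes polynomial when the $n$-variable constraints have Lipschitz gradients and independent linear perturbations, $m\le n/4$, and the most feasible point is away from the boundary of the domain.

## 1. Introduction

This paper concerns the problem

$$\text{given } c_i:D\to R,\ i=1,\dots,m,\quad\text{find } x\in D \text{ with all } c_i(x)\le0,\ \text{or show that there is none.}\tag{1.1}$$

Linear constraints are absorbed into $D\subseteq R^n$, and $m\ge 2$. We write

$$F(x)=\max_i c_i(x),\qquad v=\min_{x\in D}F(x),$$

and call $|v|$ the margin of the system.

Schnabel [11] solves (1.1) by minimizing $p^{-1}\sum_i w(p\,c_i(x))$ over $D$ for increasing $p$. His main result is that, beyond a finite threshold, the minimizer is feasible if $v<0$ and establishes infeasibility if $v>0$. For $w(y)=e^y-1$ and margin $\delta$ the threshold is $(\ln m)/\delta$. If $v=0$, the same threshold gives a point within $\delta$ of feasibility. The curvature of the objective grows with $p$, so a small margin leads to badly conditioned subproblems.

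We reduce the dependence on the margin from $1/\delta$ to $\ln(1/\delta)$. Two changes are made, and Section 5 shows that neither can simply be dropped. The terms of the objective receive multipliers, and the constraints are taken in the form

$$c_i(x)=f_i(x)-a\cdot x+b_i-t.\tag{1.2}$$

Here the $f_i$ are arbitrary Lipschitz functions that become convex when a quadratic is added. This includes all twice continuously differentiable functions on a compact convex set. The vectors $a$ and $b$ are small and random. The level $t$ is arbitrary and may depend on $a$ and $b$, so the perturbation does not itself supply a margin. As in [11], subproblems are assumed to be solved globally.

The order $(\ln m)/\delta$ cannot be improved by a better uniform convex smoothing of the maximum, with curvature measured in the infinity norm; see Samakhoana and Grimmer [10]. Multipliers are the classical alternative. Exponential multiplier methods converge with a fixed parameter on convex problems, and locally under second order conditions (Bertsekas [3], Polyak [7]). Global saddle points for nonconvex problems were obtained under additional assumptions by Rockafellar [9] for the quadratic augmented Lagrangian, and by Sun, Li and McKinnon [15] for exponential ones. Second order conditions are generic for sufficiently smooth or semialgebraic data [13, 5]. Birgin, Martínez and Prudente [4] prove finite termination of a global augmented Lagrangian method on possibly infeasible problems.

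In these nonconvex results, any threshold independent of the accuracy depends on the conditioning of the unknown solution. Our bound depends only on the dimensions, the Lipschitz and curvature constants, the perturbation size and the failure probability. The main theorem requires neither differentiability nor a constraint qualification. We know of no earlier bound of this kind for either the exponential or the quadratic Lagrangian.

The probabilistic setting follows the smoothed analysis of Spielman and Teng [12]. Isolating a global minimizer by a random linear term has a discrete counterpart in Beier and Vöcking [2].

One can also decide (1.1) without a parameter, by exactly minimizing $\sum_i\max(c_i,0)^2$. On an infeasible system that minimum is at most $mv^2$, and on a feasible one it says nothing about the margin. The method studied here approximates $v$ itself and finds a nearly most feasible point.

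Section 2 presents the algorithm and Section 3 proves the main theorem. Section 4 gives the polynomial bound, Section 5 gives lower bounds, and Section 6 lists open questions.

We close with notation. A point is *within $\delta$ of feasibility* if $F(x)\le\delta$. The unit simplex of $R^m$ is $\Delta$, the Euclidean norm is $|\cdot|$, and $h_i(x)=c_i(x)-v$. The letter $C$ denotes absolute constants, not always the same. Minima are assumed to be attained, which is automatic in Theorems 3.5 and 4.1.

## 2. The algorithm: a weighting function-multiplier approach

For $p>0$ and $\lambda\in\Delta$, let

$$\phi(x,p,\lambda)=\frac1p\sum_i\lambda_i\big(e^{p\,c_i(x)}-1\big),\qquad \psi(p,\lambda)=\min_{x\in D}\frac1p\ln\sum_i\lambda_ie^{p\,c_i(x)}.$$

Evaluation at a minimizer of $F$ gives $\psi(p,\lambda)\le v$. Also $\min_x\phi(x,p,\lambda)>0$ exactly when $\psi(p,\lambda)>0$. A positive minimum therefore establishes infeasibility for any multipliers.

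Since $\min_x\phi$ is concave in $\lambda$, we choose the multipliers by the classical center of gravity method. For an accuracy $0<\delta\le1$, put

$$N(\delta)=\lceil3m\ln(20/\delta^2)\rceil.$$

**Algorithm 2.1.**

1. Set $p:=1$.
2. Set $P_1:=\Delta$. For $k=1,\dots,N(\delta)$:
   - Let $\lambda^k$ be the centroid of $P_k$, and let $x^k$ minimize $\phi(\cdot,p,\lambda^k)$ over $D$.
   - If $\phi(x^k,p,\lambda^k)>0$, report infeasibility and stop.
   - If $x^k$ is feasible, return it and stop.
   - Set $P_{k+1}:=\{\lambda\in P_k:\phi(x^k,p,\lambda)\ge\phi(x^k,p,\lambda^k)\}$.
3. Double $p$ and repeat step 2.

The vector $\lambda^1$ is uniform, so the first subproblem for each $p$ is Schnabel's. His termination theorems thus remain valid for arbitrary constraints. To ensure termination when $v=0$, one also accepts a point within $2\delta$ of feasibility.

## 3. Termination properties of the algorithm

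We first give a property of the constraint values that implies a logarithmic threshold. We then show that it holds with high probability.

**Definition 3.1.** Let $0<r\le1$. The system is *$r$-regular* if there is $\lambda^*\in\Delta$, with support $A$ and $\lambda_i^*\ge r$ on $A$, such that every $x\in D$ with $F(x)\le v+r$ has $h_i(x)\le0$ for $i\notin A$ and

$$\lambda^*\cdot h(x)\ge-\frac16\sum_{i\in A}\lambda_i^*\min\{h_i(x)^2/r,\ |h_i(x)|\}.\tag{3.1}$$

Subtracting the same constant from all constraints does not affect this property.

The proof of the next theorem constructs a small simplex of good multipliers. The cuts cannot remove any part of it until the required answer has been produced.

**Theorem 3.2.** Let the system be $r$-regular, let $0<\delta\le1$, and let $p\ge r^{-1}\ln(20m/\delta^2)$. Then the at most $N(\delta)$ subproblems of step 2 produce:

- (a) a proof of infeasibility, if $v\ge\delta$;
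- (b) a feasible point, if $v\le-\delta$;
- (c) a point within $\delta$ of feasibility, if $v\le0$;
- (d) in every case, a proof of infeasibility or a point within $2\delta$ of feasibility.

*Proof.* Write $S(x,\lambda)=\sum_i\lambda_ie^{ph_i(x)}$. For all real $u$,

$$e^u\ge1+u+\tfrac13\min\{u^2,|u|\}.$$

If $F(x)\le v+r$, then (3.1) and $p\ge1/r$ give

$$S(x,\lambda^*)\ge1+\frac p6\sum_{i\in A}\lambda_i^*\min\{h_i(x)^2/r,|h_i(x)|\}\ge1.$$

If also $F(x)>v+\delta$, then $h_i(x)>\delta$ for some $i\in A$, so $S(x,\lambda^*)\ge1+\delta^2/6$.

Put $\alpha=\delta^2/20$ and

$$\Gamma=\{\lambda\in\Delta:\lambda_i\ge(1-2\alpha)\lambda_i^*+\alpha/m\text{ for all }i\}.$$

This is a translate of $\alpha\Delta$. For $\lambda\in\Gamma$ we claim that

$$S(x,\lambda)>e^{-p\delta}\ \text{ for all }x,\qquad S(x,\lambda)>1\ \text{ if }F(x)>v+\delta.\tag{3.2}$$

When $F(x)\le v+r$, these follow from $1-2\alpha>e^{-\delta}$ and $(1-2\alpha)(1+\delta^2/6)>1$. When $F(x)>v+r$, they follow from $S(x,\lambda)>(\alpha/m)e^{pr}\ge1$.

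An early stop gives a correct answer, so we may ignore the stopping tests. We show that

$$F(x^k)\le v+\delta\ \text{ and }\ \psi(p,\lambda^l)>v-\delta\quad\text{for some }k,l\le N(\delta).\tag{3.3}$$

If all $c_i(x^k)$ are equal for some $k$, then $F(x^k)=\psi(p,\lambda^k)=v$ and (3.3) holds. Otherwise each cut is a proper hyperplane through the centroid. By Grünbaum's theorem [6], such a cut retains at most the fraction $1-1/e$ of the volume. Since $(1-1/e)^{N(\delta)}<\alpha^{m-1}$, some cut removes part of $\Gamma$.

On the other hand, $S(x^k,\lambda^k)=e^{p(\psi(p,\lambda^k)-v)}\le1$. If either assertion in (3.3) failed for all indices, (3.2) would give $S(x^k,\lambda)>S(x^k,\lambda^k)$ for all $k$ and all $\lambda\in\Gamma$. No cut would then remove any of $\Gamma$. This proves (3.3), which implies (a)–(d). ∎

To verify regularity without derivatives we use proximal steps. Fix a positive definite matrix $B$. A *proximal pair at $x$* is a pair $(z,\lambda)\in D\times\Delta$ such that $\lambda\cdot c(z)=F(z)$ and $z$ minimizes

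$$u\mapsto\lambda\cdot c(u)+\tfrac12(u-x)^TB(u-x)\quad\text{over }D.$$

**Lemma 3.3.** Let $\kappa\ge2$, let the $c_i$ be $\kappa$-Lipschitz, and let $B\succeq I/\kappa$. Suppose that $x^*$ minimizes $F$, that $\lambda^*\in\Delta$, and that:

- (i) $F(x)\ge v+|x-x^*|^2/(2\kappa)$ on $D$;
- (ii) each $x\in D$ with $|x-x^*|\le1/\kappa$ has a proximal pair with $|z-x^*|\le\kappa|x-x^*|$ and $|\lambda-\lambda^*|\le\kappa|x-x^*|$;
- (iii) for each $i$, either $\lambda_i^*\ge1/\kappa$, or $\lambda_i^*=0$ and $c_i(x^*)\le v-1/\kappa$.

Then the system is $r$-regular with $r=1/(72\kappa^{11})$.

*Proof.* Let $A$ be the support of $\lambda^*$. Condition (ii) at $x^*$ shows that $c_i(x^*)=v$ on $A$.

Let $F(x)\le v+r$, and write $d=|x-x^*|$ and $h=h(x)$. By (i), $d\le1/(6\kappa^5)$. Take the pair given by (ii), and compare $u=x$ with $u=z$ in its definition. This gives

$$\lambda\cdot h\ge F(z)-v+\frac{|z-x|^2}{2\kappa}\ge\frac{|z-x^*|^2+|z-x|^2}{2\kappa}\ge\frac{d^2}{4\kappa}.\tag{3.4}$$

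For $i\notin A$, both $c_i(x)$ and $c_i(z)$ are at most $v-1/\kappa+\kappa^2d<v$. Hence $h_i<0$ and $\lambda_i=0$. Thus $\lambda-\lambda^*$ is supported on $A$, and

$$\lambda^*\cdot h\ge\frac{d^2}{4\kappa}-\kappa d\,|h_A|\ge-\kappa^3|h_A|^2.$$

For $i\in A$ we have $|h_i|\le\kappa d\le1/(6\kappa^4)$. Since also $r\le1/(6\kappa^4)$,

$$\kappa^3h_i^2\le\frac1{6\kappa}\min\{h_i^2/r,|h_i|\}.$$

Together with $\lambda_i^*\ge1/\kappa$, this proves (3.1). ∎

Conditions (i) and (ii) will both come from one estimate for monotone maps. Call a set-valued map $T$ *$\kappa$-stable at $\theta$* if

$$|z'-z|\le\kappa|\theta'-\theta|\quad\text{for all }\theta',\ z\in T(\theta),\ z'\in T(\theta').$$

We use two published results.

- *Minty's theorem* (see [1]). If $T$ is maximal monotone on $R^q$ and $\varepsilon>0$, then $(I+\varepsilon T)^{-1}$ is single-valued, everywhere defined and nonexpansive.
- *The Stein–Strömberg inequality* [14]. If $\nu$ is a finite positive measure on $R^q$, the centers of open balls $U$ with $\nu(U)>s\operatorname{vol}U$ form a set of volume at most $Cq\,\nu(R^q)/s$. The version for measures follows from that for functions by mollification and Fatou's lemma.

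Studying monotone maps through volumes in Minty's parametrization follows Alberti and Ambrosio [1]. We need an estimate that holds at all scales, with a constant polynomial in the dimension.

**Lemma 3.4.** Let $T$ be maximal monotone on $R^q$, with nonempty values in $[-1,1]^q$. Let $Q$ be a box whose sides have length at least $2\sigma$. The fraction of $Q$ on which $T$ is not $\kappa$-stable is at most $Cq^3/(\sigma\kappa)$.

*Proof.* Put $\varepsilon=20q/\kappa$. We may assume $\varepsilon q^{3/2}\le\sigma$, since otherwise the claim is trivial. The map $Y=(I+\varepsilon T)^{-1}$ is nonexpansive and onto, so

$$\nu(E)=\operatorname{vol}Y^{-1}(E)-\operatorname{vol}E$$

defines a positive measure on bounded Borel sets. Let $Q'=Q+[-2\varepsilon\sqrt q,2\varepsilon\sqrt q]^q$. Since $Y^{-1}(Q')\subseteq Q'+[-\varepsilon,\varepsilon]^q$,

$$\nu(Q')\le\big((1+\varepsilon/\sigma)^q-1\big)\operatorname{vol}Q'\le\frac{Cq\varepsilon}{\sigma}\operatorname{vol}Q.\tag{3.5}$$

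Suppose stability fails at $\theta\in Q$, with witnesses $\theta',z,z'$. Put $\rho=\varepsilon|z-z'|/2$. Then $0<\rho\le\varepsilon\sqrt q$ and $|\theta-\theta'|<\rho/(10q)$.

By monotonicity, $\theta+\varepsilon z$ and $\theta'+\varepsilon z'$ are at least $2\rho$ apart. The open balls of radius $\rho$ about them are therefore disjoint. The map $Y$ sends both into the open ball $U\subseteq Q'$ with center $\theta$ and radius $\rho(1+1/(10q))$. Hence

$$\nu(U)\ge(2e^{-1/10}-1)\operatorname{vol}U>\tfrac12\operatorname{vol}U.$$

Apply the Stein–Strömberg inequality to $\nu$ restricted to $Q'$, and use (3.5). ∎

The main theorem is proved by comparison with a convex problem. Few parameters are bad for that problem, and passing to it from the nonconvex problem cannot decrease volume.

**Theorem 3.5.** Let $D\subseteq[-1,1]^n$ be nonempty, compact and convex. Let each $f_i$ be $G$-Lipschitz on $D$, with $f_i(x)+\frac12\sum_jL_jx_j^2$ convex, where $L_j\ge0$. For $0<\sigma\le1$ and $0<\eta<1$, put

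$$M=\max\{n,m,G,L_1,\dots,L_n,1/\sigma\},\qquad W=\prod_{j=1}^n\Big(1+\frac{L_j}{\sigma}\Big),\qquad K=M^C\Big(\frac W\eta\Big)^{11}.$$

Let $(a,b)$ be uniform on $[-\sigma,\sigma]^{n+m}$. With probability at least $1-\eta$, conclusions (a)–(d) of Theorem 3.2 hold for the system (1.2), simultaneously for all $t\in R$, all $0<\delta\le1$ and all

$$p\ge K\ln(20m/\delta^2).$$

*Proof.* Regularity does not depend on $t$, so take $t=0$. It suffices to verify Lemma 3.3 with $\kappa=M^CW/\eta$.

*Quadratic growth.* Fix $b$ and consider the convex function

$$H(a)=\max_{x\in D}\big\{a\cdot x-\max_i(f_i(x)+b_i)\big\}.$$

Its subdifferential is maximal monotone, takes values in $D$, and contains every minimizer of $F$. By Lemma 3.4, with probability at least $1-\eta/3$ it is $\kappa_1$-stable at $a$, where $\kappa_1=Cn^3/(\sigma\eta)$.

In that event the minimizer $x^*$ is unique. Integration along a segment gives $H(a+u)\le H(a)+u\cdot x^*+\kappa_1|u|^2/2$. Since $H(a)=-v$ and $H(a+u)\ge u\cdot x-F(x)$, the choice $u=(x-x^*)/\kappa_1$ yields

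$$F(x)\ge v+\frac{|x-x^*|^2}{2\kappa_1}.\tag{3.6}$$

*The convex problem.* Put $\mu=\sigma/n$ and $B=\operatorname{diag}(L_j+\mu)$. The functions

$$g_i(u)=f_i(u)+\tfrac12u^TBu-a'\cdot u+b_i$$

are $\mu$-strongly convex. Let $T(a',b)$ be the set of saddle points $(z,\lambda)$ of $\lambda\cdot g(u)$ on $D\times\Delta$. It is nonempty by the minimax theorem. The map $T$ is the inverse of the monotone operator of a closed convex-concave function, and so is maximal monotone [8, §37]. The proximal pairs at $x$ for (1.2) are exactly the elements of $T(a+Bx,b)$.

Let $Q$ be the box defined by $|a_j'|\le\sigma+B_{jj}$ and $|b_i|\le\sigma$. Then

$$\operatorname{vol}Q\le eW(2\sigma)^{n+m}.$$

For parameters in $Q$, the $g_i$ have a common Lipschitz constant $G'\le M^C$. By Lemma 3.4, $T$ is $\kappa_2$-stable outside a fraction $\eta/(3eW)$ of $Q$, where $\kappa_2=M^CW/\eta$.

*Strict complementarity for the convex problem.* Put $\tau=\sigma\eta/(3emW)$. Fix $i$ and all parameters except $b_i$. Let $z^0$ minimize $\max_{j\ne i}g_j$, with value $V^0$. Let $b_i^0$ be the value of $b_i$ for which $g_i(z^0)=V^0$.

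If $b_i<b_i^0-\tau$, then $z^0$ is the unique minimizer of $\max_jg_j$. Constraint $i$ has slack greater than $\tau$ there, and $\lambda_i=0$.

If $b_i=b_i^0+\tau$, then $g_i\ge V^0+\tau/2$ within distance $\tau/(2G')$ of $z^0$. Elsewhere, strong convexity gives $\max_{j\ne i}g_j\ge V^0+\mu\tau^2/(8G'^2)$. The optimal value is convex in $b_i$, equals $V^0$ at $b_i^0$, and has $\lambda_i$ as a subgradient. Consequently

$$\lambda_i\ge\min\{1/2,\ \mu\tau/(8G'^2)\}\quad\text{whenever }b_i>b_i^0+\tau.$$

The remaining intervals $|b_i-b_i^0|\le\tau$, over all $i$, occupy at most a fraction $m\tau/\sigma=\eta/(3eW)$ of $Q$. Let $Z\subseteq Q$ consist of these points and those at which $T$ is not $\kappa_2$-stable. Then $Z$ is a Borel set and

$$\operatorname{vol}Z\le\tfrac23\eta\,(2\sigma)^{n+m}.\tag{3.7}$$

*Return to the nonconvex problem.* Fix $b$. On the set of $a$ where (3.6) holds, define $a'=a+Bx^*(a)$. Then $(a',b)\in Q$. Because $x^*(a)\in\partial H(a)$,

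$$(a-\tilde a)\cdot(x^*(a)-x^*(\tilde a))\ge0.$$

Therefore $a\mapsto a'$ does not decrease distances in the norm $(u^TB^{-1}u)^{1/2}$, and its inverse does not increase volume. Integrating over $b$ and using (3.7), we find that with probability at least $1-\eta$, (3.6) holds and $(a',b)\notin Z$.

In this event $x^*$ is the unique minimizer of $F(u)+\frac12(u-x^*)^TB(u-x^*)$. Stability gives $T(a',b)=\{(x^*,\lambda^*)\}$ for some $\lambda^*$. It also gives (ii), with constant $\kappa_2\|B\|$.

The differences $g_i-g_j$ and $c_i-c_j$ coincide, so the bounds on slacks and multipliers give (iii). Condition (i) is (3.6). All the required constants are at most $M^CW/\eta$. ∎

Letting $\eta\to0$ shows that the threshold is $O(\ln(2/\delta))$ for almost every $(a,b)$. Variables with $L_j=0$ contribute nothing to $W$.

The same estimates bound the exact penalty parameter of the quadratic augmented Lagrangian.

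**Corollary 3.6.** In the setting of Theorem 3.5, with probability at least $1-\eta$ there is $\lambda^*\in\Delta$ such that, for all $t$ and all $p\ge K$, the function

$$\Phi(x)=\max_{\lambda\in\Delta}\Big\{\lambda\cdot c(x)-\frac{|\lambda-\lambda^*|^2}{2p}\Big\}$$

has minimum $v$ over $D$, attained only at the minimizer $x^*$ of $F$.

*Proof.* Use the notation of Lemma 3.3, so that $p\ge1/r$. If $F(x)>v+r$, then $\Phi(x)\ge F(x)-1/p>v$. Otherwise (3.4) and (ii) give

$$\Phi(x)-v\ge\frac{d^2}{4\kappa}-\frac{\kappa^2d^2}{2p}\ge\frac{d^2}{8\kappa}.$$

Finally, $\Phi(x^*)\le F(x^*)=v$. ∎

This threshold covers even $v=0$. However, it presupposes the exact multiplier, and $\Phi$ need not be twice differentiable when the constraints are.

## 4. Choice of the perturbation

Theorem 3.5 uses one linear perturbation for all the constraints. If the constraints are smooth and few, perturbing each of them separately removes the factor $W$ at interior solutions.

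**Theorem 4.1.** Let $D,\sigma,\eta,a,b$ be as in Theorem 3.5, and let $m\le n/4$. Suppose that on $D$ the gradients $\nabla f_i$ are bounded by $G$ and are $L$-Lipschitz, where $L\ge1$. Let $M\ge\max\{n,G,L,1/\sigma\}$, and put

$$c_i(x)=f_i(x)+(\xi_i-a)\cdot x+b_i-t,$$

where the $\xi_i$ are independent $N(0,\sigma^2I)$ vectors, independent of $(a,b)$. With probability at least $1-\eta$, either a minimizer of $F$ lies within $1/M$ of the boundary of $D$, or the conclusion of Theorem 3.5 holds with $K=(M/\eta)^C$.

*Proof.* Write $X=M/\eta$, take $t=0$, and let $J(x)$ be the Jacobian of $c$. We verify Lemma 3.3 with $\kappa=X^C$.

By Markov's inequality, outside an event of probability $\eta/4$ depending only on $\xi$, all $|\nabla c_i|$ are bounded by a fixed $G_1$ with $1\le G_1\le X^C$. Outside another event of probability $\eta/4$, (3.6) holds with $\kappa_1=X^C$.

*Independence of the gradients.* Let $0<\gamma<1$. Suppose that for some $x\in D$ there are orthonormal $u,u'\in R^m$ with $|u^TJ(x)|\le\gamma$ and $|u'^TJ(x)|\le\gamma$.

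Take a net of $D$ with mesh $\gamma/(L\sqrt m)$, and a net of the orthonormal pairs with mesh $\gamma/(G_1\sqrt m)$. Together they give at most $(X^C/\gamma)^{n+2m}$ triples. For one of these triples, both norms are at most $3\gamma$.

For a fixed triple and fixed $a$, the two vectors are independent Gaussians with covariance $\sigma^2I$. The total probability is therefore at most

$$(X^C/\gamma)^{n+2m}(3\gamma/\sigma)^{2n}\le(X^C\gamma^{1/2})^n.$$

This is at most $\eta/4$ when $\gamma$ is a suitable negative power of $X$. Exclude this event.

At an interior minimizer $x^*$ there is $\lambda^*\in\Delta$, supported on the active constraints, with $\lambda^{*T}J(x^*)=0$. If $\sum_ju_j=0$, write $u=u^\perp+\beta\lambda^*$ with $u^\perp\perp\lambda^*$. Summing coordinates gives $|\beta|\le\sqrt m\,|u^\perp|$. Hence, with $\gamma_1=\gamma/(2m)$,

$$|u^TJ(x^*)|\ge\gamma|u^\perp|\ge\gamma_1|u|\qquad\text{whenever }\sum_ju_j=0.\tag{4.1}$$

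*Condition (ii).* Assume $x^*$ is farther than $1/M$ from the boundary. Take $B=2LI$, and let $(z,\lambda)$ be a proximal pair at $x$, where $d=|x-x^*|<1/(2M)$.

The function $F+L|\cdot-x|^2$ is $L$-strongly convex. Its minimizer is $z$, and equals $x^*$ when $x=x^*$. Hence $|z-x^*|\le2d$. Thus $z$ is interior and $\lambda^TJ(z)=2L(x-z)^T$. It follows that $|(\lambda-\lambda^*)^TJ(x^*)|\le8Ld$, and (4.1) gives $|\lambda-\lambda^*|\le8Ld/\gamma_1$.

*Condition (iii).* Fix $b$, and fix $\xi$ satisfying the gradient bound. For $\tau>0$, let $E_i$ be the set of $a$ for which (3.6) and (4.1) hold, $x^*$ is farther than $1/M$ from the boundary, and

$$\lambda_i^*\le\tau,\qquad c_i(x^*)\ge v-\tau.$$

We bound its volume by constructing many disjoint copies of it.

Adding two instances of (3.6) shows that $x^*(a)$ is $\kappa_1$-Lipschitz on $E_i$. Thus $g(a)=\nabla c_i(x^*(a))$ is $(1+L\kappa_1)$-Lipschitz there. Let

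$$0\le s\le s_0=\frac{\sigma}{4nG_1(1+L\kappa_1)}.$$

The map $a\mapsto a+sg(a)$ multiplies distances by at least $1-1/(4n)$. Its image of $E_i$ therefore has volume at least $\frac12\operatorname{vol}E_i$. All these images lie in one cube of volume at most $2(2\sigma)^n$.

Replacing $a$ by $a+sg$ replaces $F$ by $F_s(x)=F(x)-sg\cdot x$. With $d=|x-x^*|$, we have $g\cdot(x-x^*)\le F(x)-v+\tau+Ld^2/2$. Hence

$$F_s(x)-F_s(x^*)\ge\frac{1-s(1+L\kappa_1)}{2\kappa_1}\,d^2-s\tau\ge\frac{d^2}{4\kappa_1}-\tau.$$

Every minimizer $x'$ of $F_s$ is thus within $2\sqrt{\kappa_1\tau}$ of $x^*$. It is interior if $2\sqrt{\kappa_1\tau}<1/M$.

Any multiplier $\lambda'$ at $x'$ satisfies $\lambda'^TJ(x')=sg^T$. Let $u=\lambda'-(1-s)\lambda^*-se_i$, where $e_i$ is the $i$th unit vector. Its coordinates sum to zero, and $u^TJ(x^*)=\lambda'^T(J(x^*)-J(x'))$. By (4.1),

$$|\lambda_i'-s|\le\omega:=\tau+2L\sqrt{\kappa_1\tau}/\gamma_1.$$

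The images for $s=0,3\omega,6\omega,\dots\le s_0$ are consequently disjoint. Therefore

$$\operatorname{vol}E_i\le(12\omega/s_0)(2\sigma)^n.$$

When $\tau$ is a suitable negative power of $X$, the union of the $E_i$ has probability at most $\eta/4$. Outside it, (iii) holds with constant $1/\tau$. Lemma 3.3 and Theorem 3.2 complete the proof. ∎

## 5. Limits on further improvement

In each example $D=[-1,1]^n$ and $m=2$, and the level $t$ is used to prescribe $v$. The first three examples have $n=1$.

**Example 5.1 (equal multipliers need order $1/\delta$, even after perturbation).** Take $f_1=x$, $f_2=-2x$ and $\sigma=1/10$. Then $h(x)=(\alpha z,-\beta z)$, where $z=x-x^*$, $\alpha=1-a$ and $\beta=2+a$.

With equal multipliers and $p\ge1$, the subproblem is solved at $z=\ln(\beta/\alpha)/(3p)$. Since $\beta/\alpha\ge19/11$, there is an absolute $\zeta>0$ such that this point has $F\ge v+\zeta/p$, while $\psi\le v-\zeta/p$. Schnabel's algorithm therefore needs $p\ge\zeta/\delta$, both for $v=\delta$ and for $v=-\delta$.

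**Example 5.2 (without perturbation, all multipliers can need order $1/\delta$).** Take $f_{1,2}=-x^2\pm x/2$ and $a=b=0$. Then $h(1)=(0,-1)$ and $h(-1)=(-1,0)$. Averaging over these two points shows that, for every $\lambda$ and $p\ge1$,

$$\psi(p,\lambda)\le v+\frac1p\ln\frac{1+e^{-p}}2\le v-\frac1{3p}.$$

**Example 5.3 (the logarithm is necessary).** Take $f_1=-x^2-x/2$, $f_2=x$ and $\sigma=1/100$. For every perturbation, $x^*=-1$, and componentwise

$$h(-1)\le(0,-0.4),\qquad h(1)\le(-0.4,2).$$

Let $v=\delta$ and suppose $\psi(p,\lambda)>0$. Then $\sum_i\lambda_ie^{ph_i}>1-p\delta$ at both points.

We use $1-e^{-0.4p}\ge0.4pe^{-0.4p}$. The first point gives $\lambda_2<2.5\delta e^{0.4p}$. The second gives

$$0.4e^{-0.4p}<\delta+2.4\lambda_2e^{2p}\le7\delta e^{2.4p}.$$

Hence $p>\frac13\ln(1/(18\delta))$, however the multipliers are chosen.

**Example 5.4 (Theorem 3.5 needs an exponential factor).** Let $n\ge3$, $\sigma=1/2$, $\varepsilon=1/(160n)$ and $\omega_k^2=\pi^22^k/(2\varepsilon)$. Put

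$$u(x)=\sum_{k=1}^n2^{-k}\cos\omega_kx_k,\qquad f_{1,2}(x)=\frac{|x|^2}2+2\sum_{k=1}^n2^{-k}|\sin\omega_kx_k|\pm u(x).$$

The hypotheses of Theorem 3.5 hold with $M=O(n)$. We show that, with probability at least $1/40$, no $p\le2^n$ and no $\lambda$ establish infeasibility when $v=2^{-n-2}$.

Let $y=(b_2-b_1)/2$. Up to a common constant,

$$c_{1,2}(x)=\frac{|x-a|^2}2+2\sum_k2^{-k}|\sin\omega_kx_k|\pm(u(x)-y).$$

For $s\in\{-1,1\}^n$, let $x_k^s$ be a point nearest $a_k$ with $\cos\omega_kx_k^s=s_k$. Its distance $d_k$ from $a_k$ is at most $\pi/\omega_k$. Thus $x^s\in D$ and $d_k^2/2\le\varepsilon2^{-k}$.

Given $x$, let $s_k$ be a sign of $\cos\omega_kx_k$. Let $\rho_k$ be the distance from $x_k$ to the set where this cosine equals $s_k$. Then $|\sin\omega_kx_k|\ge2\omega_k\rho_k/\pi$, so

$$\tfrac12(x_k-a_k)^2\ge\tfrac12d_k^2-d_k\rho_k\ge\tfrac12d_k^2-2^{-k}|\sin\omega_kx_k|.$$

Also $|\cos\omega_kx_k-s_k|\le|\sin\omega_kx_k|$. Hence $F(x)\ge F(x^s)$.

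The variable $y$ is uniform modulo $1/2$. With probability at least $1/20-4n\varepsilon=1/40$, both of the following hold:

- $y$ is within $2^{-n}/10$ of an odd multiple of $2^{1-n}$;
- $\operatorname{dist}(y,2^{1-k}\mathbb Z)\ge2\varepsilon2^{-k}$ for every $k\le n$.

Assume these conditions, and let $s^*$ minimize $|u(x^s)-y|$. If $s$ first differs from $s^*$ at index $k$, then

$$|u(x^s)-y|\ge2^{-n}+2\varepsilon2^{-k}\ge|u(x^{s^*})-y|+2\varepsilon2^{-k}.$$

The quadratic terms differ by at most $2\varepsilon2^{-k}$, so $x^{s^*}$ minimizes $F$.

Reverse the last sign of $s^*$ to obtain $s'$. After possibly exchanging the two constraints,

$$h(x^{s^*})\le2^{-n}(0,-1.8),\qquad h(x^{s'})\le2^{-n}(-1.8,0.3).$$

For $0\le z\le1$ we have $(e^{0.3z}+e^{-1.8z})/2\le e^{-z/4}$. Indeed, the left side is log-convex, and the inequality holds at both endpoints. Averaging over the two points, with $z=p2^{-n}$, gives $\psi(p,\lambda)\le v-2^{-n-2}$, as claimed.

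## 6. Summary and open questions

With multipliers, the threshold in Schnabel's termination theorem falls from order $1/\delta$ to order $\ln(1/\delta)$ for randomly perturbed Lipschitz, weakly convex systems on compact convex domains. The bound holds with high probability, uniformly over the level, and its order in $\delta$ is optimal. The original guarantees are retained for all other systems.

The results control the penalty parameter and the number of subproblems. They do not bound the cost of a global minimization or a centroid computation, and we have not tested the algorithm numerically.

Two questions remain. The first is whether independent linear perturbations give a polynomial constant for every $m$ and for solutions on the boundary. The second is whether a comparable bound holds for nonlinear equality constraints. Writing an equality as two opposite inequalities does not answer this, because our perturbations do not preserve such pairs.

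## References

[1] G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $R^n$," *Mathematische Zeitschrift* 230 (1999).

[2] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing* 35 (2006).

[3] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods* (Academic Press, New York, 1982).

[4] E. G. Birgin, J. M. Martínez and L. F. Prudente, "Augmented Lagrangians with possible infeasibility and finite termination for global nonlinear programming," *Journal of Global Optimization* 58 (2014).

[5] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization* 26 (2016).

[6] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics* 10 (1960).

[7] R. A. Polyak, "Smooth optimization methods for minimax problems," *SIAM Journal on Control and Optimization* 26 (1988).

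[8] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970).

[9] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM Journal on Control* 12 (1974).

[10] T. Samakhoana and B. Grimmer, "An elementary proof of the near optimality of LogSumExp smoothing," arXiv:2512.10825 (2025).

[11] R. B. Schnabel, "Determining feasibility of a set of nonlinear inequality constraints," Report CU-CS-172-80, University of Colorado at Boulder (1980).

[12] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *Journal of the ACM* 51 (2004).

[13] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research* 4 (1979).

[14] E. M. Stein and J.-O. Strömberg, "Behavior of maximal functions in $R^n$ for large $n$," *Arkiv för Matematik* 21 (1983).

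[15] X. L. Sun, D. Li and K. I. M. McKinnon, "On saddle points of augmented Lagrangians for constrained nonconvex optimization," *SIAM Journal on Optimization* 15 (2005).
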